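\documentclass[preprint,3p]{elsarticle}

\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newcommand{\im}{{\mathrm i}}
\newcommand{\bx}{{\bm x}}
\newcommand{\bu}{{\bm u}}
\newcommand{\bv}{{\bm v}}
\newcommand{\bw}{{\bm w}}
\newcommand{\by}{{\bm y}}
\newcommand{\bz}{{\bm z}}
\newcommand{\bbf}{{\bm f}}
\newcommand{\bbg}{{\bm g}}
\newcommand{\bss}{{\mathbf S}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\cP}{{\mathcal P}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cI}{{\mathcal I_N}}
\newcommand{\cR}{{\mathcal R_N}}
\newcommand{\ns}{\operatorname{null}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
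\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\begin{frontmatter}
\title{A short proof of the Fourier spectral error estimates for nonzero Bogoliubov-de Gennes excitations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short, self-contained proof of the error estimates of Li, Li, Xie and Zhang for the Fourier pseudospectral discretization of the Bogoliubov-de Gennes (BdG) equations of a spin-1 Bose-Einstein condensate. The setting is theirs: dimensions $1$--$3$, a smooth potential, a real ground state with nonzero $\pm1$ components, and eigenfunctions supported inside the computational box. The estimates hold on all sufficiently fine grids, uniformly for frequencies in a compact set not containing zero. The proof inserts the discrete eigenfunction into the continuous equation, where the resulting identity bounds both errors by one interpolation error. It needs neither the Babu\v{s}ka-Osborn theory nor the structure of the nullspace, which the original argument takes from a conjecture in the antiferromagnetic case. For ground states of the periodic box we also remove the idealized support assumption, at the cost of a term measuring the eigenfunction near the boundary.
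\end{abstract}
\end{frontmatter}

\section{Introduction}

In mean-field theory, a spin-1 Bose-Einstein condensate (BEC) is described by a wave function $\Psi=(\psi_1,\psi_0,\psi_{-1})^\top$ with \textsl{energy} \cite{BaoCai}
\[
\mathcal E(\Psi)=\int_D\Big\{\frac12|\nabla\Psi|^2+V|\Psi|^2+\frac{\beta_n}{2}|\Psi|^4+\frac{\beta_s}{2}\sum_{j=x,y,z}s_j(\Psi)^2\Big\}\,\mathrm d\bx,
\qquad s_j(\Psi)=\Psi^{\mathsf H}\bss_j\Psi .
\]
Here $\beta_n,\beta_s\in\mathbb R$, the potential $V$ is real and bounded below, and
\[
\bss_x=\frac1{\sqrt2}\begin{bmatrix}0&1&0\\1&0&1\\0&1&0\end{bmatrix},\qquad
\bss_y=\frac{\im}{\sqrt2}\begin{bmatrix}0&-1&0\\1&0&-1\\0&1&0\end{bmatrix},\qquad
\bss_z=\diag(1,0,-1).
\]
Computations take place in a box $\Omega=(-L,L)^d$, $d\le3$. The domain $D$ is either $\mathbb R^d$ or the torus $\mathbb T$ obtained from $\Omega$ by identifying opposite faces. A ground state $\Phi=(\phi_1,\phi_0,\phi_{-1})^\top$ minimizes $\mathcal E$ at fixed \textsl{mass} and \textsl{magnetization}, that is, over
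\[
\mathcal S_M=\big\{\Psi\in Y:\ \|\Psi\|_{L^2(D)}^2=1,\ \|\psi_1\|_{L^2(D)}^2-\|\psi_{-1}\|_{L^2(D)}^2=M\big\},
\]
where $Y=\{\Psi\in H^1(D;\mathbb C^3):|V|^{1/2}\Psi\in L^2\}$. Its Euler-Lagrange equation is
\begin{equation}\label{EL}
\cH_0\Phi=0,\qquad
\cH_0:=-\tfrac12\nabla^2+V-\Lambda+\beta_n|\Phi|^2+\beta_s\sum_j s_j(\Phi)\bss_j,
\end{equation}
with chemical potentials $\Lambda=\diag(\mu_1,\mu_0,\mu_{-1})$ satisfying $\mu_1+\mu_{-1}=2\mu_0$. Small oscillations around $\Phi$ are governed by the Bogoliubov-de Gennes (BdG) equations, a non-self-adjoint eigenvalue problem for a frequency $\omega$ and amplitudes $\bu,\bv$.

\medskip

Li, Li, Xie and Zhang \cite{LLXZ} discretize these equations by Fourier collocation with $N$ points per direction and solve them with the eigensolver of \cite{LWZ}; two-component condensates are treated in \cite{XieZhang}. Their convergence theorem \cite[Theorem 3.2]{LLXZ} concerns smooth coefficients, nonzero frequencies, and amplitudes in the periodic Sobolev space $H^m_p(\Omega)$, $m\ge1$, that are supported inside $\Omega$. It associates with each eigenpair approximation an exact eigenpair such that
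\begin{equation}\label{target}
\|\bu-\bu_N\|+\|\bv-\bv_N\|\lesssim N^{-(m-\sigma)},\qquad
|\omega-\omega_N|\lesssim N^{-2(m-\sigma)},\qquad \sigma=\max\{1,d/2\}.
\end{equation}
The argument there determines the nullspace, deduces coercivity on its complement, recasts collocation as a variational problem, estimates the quadrature error, and invokes the theory of Babu\v{s}ka and Osborn \cite{BabuskaOsborn}. The last three steps are written out for a scalar model problem. In the antiferromagnetic case the first step is a conjecture \cite[Remark 2.2]{LLXZ}.

There is a large literature on related problems. Osborn \cite{Osborn} and Atkinson \cite{Atkinson} bound spectral errors for compact operators by the consistency error on the exact invariant subspace, and de Boor and Swartz \cite{deBoorSwartz} simplify and apply Osborn's theory to collocation. The effect of quadrature is analyzed in \cite{BanerjeeOsborn}. For Fourier discretizations of periodic ordinary differential operators, Johnson and Zumbrun \cite{JohnsonZumbrun} prove convergence of eigenvalues without self-adjointness, and Trogdon \cite{Trogdon} obtains spectral rates in the self-adjoint case.

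Our proof rests on two observations. First, at a fixed real frequency the BdG equations can be written with a \emph{self-adjoint} elliptic operator, so the ordinary spectral theorem supplies all the stability that is needed. Second, the hypotheses behind \eqref{target} already force the amplitudes to be smooth. A first-order error bound therefore gives both rates, and no separate argument is needed to double the exponent.

The individual tools are classical. Theorem \ref{thm:reduction} is a bound of the type found in \cite{Osborn,Atkinson}, proved here without resolvent integrals or discrete spectral projections. Treating the discretization of the potential as a perturbation of small norm is standard for projection methods (see \cite{Trogdon}), and the $H^2$ bound read off from the discrete equation appears in \cite[Section 3]{CCM}. Lemma \ref{lem:sign} is an instance of the familiar principle that excitations of an energy minimizer have positive Krein signature; see \cite{KKY} for this notion in BEC.

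\medskip

The paper has three objectives:
\begin{itemize}
\item[1.] prove \eqref{target} under the hypotheses just described, using only textbook facts about Sobolev spaces and operators with compact resolvent;
\item[2.] treat the ferromagnetic and antiferromagnetic cases together, without the nullspace conjecture;
\item[3.] for $D=\mathbb T$, replace the support assumption by an explicit boundary term.
\end{itemize}

Section \ref{sec:BdG} states the BdG equations and the properties we use. Section \ref{sec:method} describes the discretization and proves the error estimates. Section \ref{sec:conclusion} concludes.

\section{The BdG equations and their properties}\label{sec:BdG}

\subsection{The Bogoliubov-de Gennes equations}

Throughout the paper we make two assumptions:
\begin{itemize}
\item $\Phi$ is a real ground state with $\phi_1\not\equiv0$ and $\phi_{-1}\not\equiv0$;
\item $V$ and $\Phi$ are continuous on $\overline\Omega$ and smooth in $\Omega$.
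\end{itemize}
The first holds for both the ferromagnetic and the antiferromagnetic ground states considered in \cite{LLXZ}, where $|M|<1$. Smoothness of the coefficients is assumed in \cite[Section 3 and Appendix A]{LLXZ}. We do not require a smooth periodic extension of $V$, so harmonic traps are included.

We write $\lag\cdot,\cdot\rag$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $\|\cdot\|_s$ for the norm of $H^s_p=H^s_p(\Omega)$, and $\|\cdot\|_\infty$ for the supremum norm, whatever the number of components. Constants implied by $\lesssim$ do not depend on $N$. Since $d\le3$,
\begin{equation}\label{sobolev}
\|\bz\|_\infty\lesssim\|\bz\|_2\lesssim\|\nabla^2\bz\|+\|\bz\|,\qquad \bz\in H^2_p .
\end{equation}

As in the convergence analysis of \cite{LLXZ}, the BdG equations are posed on $\Omega$ with periodic boundary conditions:
\begin{equation}\label{BdG}
\begin{bmatrix}\cA&\cB\\-\cB&-\cA\end{bmatrix}
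\begin{bmatrix}\bu\\ \bv\end{bmatrix}
=\omega\begin{bmatrix}\bu\\ \bv\end{bmatrix},
\qquad
\begin{aligned}
\cA&=\cH_0+\beta_n\Phi\Phi^\top+\beta_s\textstyle\sum_j\bss_j\Phi\Phi^\top\bss_j,\\
\cB&=\beta_n\Phi\Phi^\top+\beta_s\textstyle\sum_j\bss_j\Phi\Phi^\top\bss_j^\top .
\end{aligned}
\end{equation}
Put $\bw=(\bu;\bv)$ and $J=\diag(\mathbf I_3,-\mathbf I_3)$. Changing the sign of the second row gives
\begin{equation}\label{pencil}
\cK\bw=\omega J\bw,\qquad
\cK:=\begin{bmatrix}\cA&\cB\\ \cB&\cA\end{bmatrix}=-\tfrac12\nabla^2+Q(\bx),
\end{equation}
where $Q$ is a real symmetric $6\times6$ matrix, continuous on $\overline\Omega$ and smooth in $\Omega$. Weak solutions in $H^1_p$ lie in $H^2_p$ because $Q$ is bounded. An eigenpair is \textsl{normalized} if $\lag J\bw,\bw\rag=\|\bu\|^2-\|\bv\|^2=1$.

\subsection{Analytical properties}

We first record two standard consequences of ellipticity.

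\begin{lem}[\textbf{Spectral gap and regularity}]\label{lem:elliptic}
Let $\omega\in\mathbb R$ and $\cT=\cK-\omega J$, and let $\cP$ be the $L^2$-orthogonal projection onto $\ns(\cT)$. Then $\cT$ is self-adjoint with domain $H^2_p$, and
\begin{equation}\label{gap}
\|\bz-\cP\bz\|_2\le C_\omega\|\cT\bz\|,\qquad \bz\in H^2_p .
\end{equation}
For $\chi\in C_c^\infty(\Omega)$ and every integer $s\ge2$, we also have
\begin{equation}\label{regularity}
\|\bw\|_2\le C\|\bw\|,\qquad \|\chi\bw\|_s\le C_{s,\chi}\|\bw\|,\qquad \bw\in\ns(\cT),
\end{equation}
with constants in \eqref{regularity} that are uniform for bounded $\omega$.
\end{lem}

\begin{proof}
The operator $\cT$ is a bounded symmetric perturbation of $-\frac12\nabla^2$, so it is self-adjoint with compact resolvent. Its nonzero eigenvalues stay away from zero, whence $\|\bz-\cP\bz\|\le C_\omega\|\cT\bz\|$. By \eqref{sobolev}, $\|\by\|_2\lesssim\|\cT\by\|+\|\by\|$ for all $\by\in H^2_p$. This gives \eqref{gap} and the first bound in \eqref{regularity}. Finally,
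\[
\nabla^2(\chi\bw)=2\chi(Q-\omega J)\bw+2\nabla\chi\cdot\nabla\bw+(\nabla^2\chi)\bw
\]
shows that $\|\chi\bw\|_{s+1}\lesssim\|\tilde\chi\bw\|_s$ whenever $\tilde\chi\in C_c^\infty(\Omega)$ equals $1$ near the support of $\chi$. The second bound follows by induction on $s$.
\end{proof}

The next lemma is the only place where the minimality of $\Phi$ is used. It will keep normalized discrete eigenfunctions bounded.

\begin{lem}[\textbf{Nonzero modes are not neutral}]\label{lem:sign}
Let $\bw\ne0$ solve \eqref{pencil} with $\omega\in\mathbb R\setminus\{0\}$. If $D=\mathbb T$, or if $\bw$ has compact support in $\Omega$, then $\lag J\bw,\bw\rag\ne0$.
\end{lem}

\begin{proof}
Set $\cH_\pm=\cA\pm\cB$, so that $\cH_-=\cH_0+2\beta_s\bss_y\Phi\Phi^\top\bss_y$. In this proof, integrals are taken over $D$, and $\bw$ is extended by zero if $D=\mathbb R^d$. We first show that the quadratic form of $\cH_-$ is nonnegative on $Y$. Since $\cH_-$ is real, it is enough to consider real $\bbg\in Y$.

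The functional $\cF(\Psi)=\mathcal E(\Psi)-\lag\Lambda\Psi,\Psi\rag$ is a continuous quartic polynomial on $Y$. It differs from $\mathcal E$ by a constant on $\mathcal S_M$, and $\cF'(\Phi)=0$ by \eqref{EL}. For $\Psi=\Phi+\im t\bbg$ we have
\[
|\Psi|^2=|\Phi|^2+t^2|\bbg|^2,\qquad
s_j(\Psi)=s_j(\Phi)+t^2s_j(\bbg)\ \ (j=x,z),\qquad
s_y(\Psi)^2=4t^2|\Phi^\top\bss_y\bbg|^2,
\]
and hence $\cF(\Phi+\im t\bbg)=\cF(\Phi)+t^2\lag\cH_-\bbg,\bbg\rag+O(t^4)$. For small $t$, restore the constraints by setting
\[
\Psi_t=\diag(a_1,1,a_{-1})\Phi+\im t\bbg\in\mathcal S_M,\qquad
a_{\pm1}=\Big(1-t^2\,\frac{\|g_{\pm1}\|^2+\frac12\|g_0\|^2}{\|\phi_{\pm1}\|^2}\Big)^{1/2}.
\]
The correction has size $O(t^2)$ and is made where $\cF'=O(|t|)$. Therefore
\[
0\le\cF(\Psi_t)-\cF(\Phi)=t^2\lag\cH_-\bbg,\bbg\rag+O(|t|^3),
\]
which proves $\cH_-\ge0$.

Now let $\bbf=(\bu+\bv)/2$ and $\bbg=(\bu-\bv)/2$. Then \eqref{BdG} reads $\cH_-\bbg=\omega\bbf$, $\cH_+\bbf=\omega\bbg$, and $\omega\lag J\bw,\bw\rag=4\lag\cH_-\bbg,\bbg\rag$. If this number were zero, nonnegativity would give $\cH_-\bbg=0$. Then $\bbf=0$ and $\bbg=\omega^{-1}\cH_+\bbf=0$, contradicting $\bw\neq0$.
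\end{proof}

\section{Numerical method}\label{sec:method}

\subsection{Fourier spectral discretization}

Let $N$ be even and $h=2L/N$. The grid points are $\bx_n=h n-(L,\dots,L)$ with $n\in\{0,\dots,N-1\}^d$. Let $X_N$ be spanned, in each component, by the plane waves $W_k=e^{\im\pi k\cdot\bx/L}$ with $k\in\{-N/2,\dots,N/2-1\}^d$. The interpolation operator $\cI:C(\overline\Omega)\to X_N$ satisfies the discrete Parseval identity
\begin{equation}\label{parseval}
\|\cI F\|^2=h^d\sum_n|F(\bx_n)|^2 .
\end{equation}
The scheme of \cite[Section 3.1]{LLXZ} imposes \eqref{BdG} at the grid points. Identifying grid vectors with their interpolants, a \textsl{discrete eigenpair} consists of $\omega_N\in\mathbb R$ and $\bw_N=(\bu_N;\bv_N)\in X_N$ such that
\begin{equation}\label{scheme}
-\tfrac12\nabla^2\bw_N+\cI(Q\bw_N)=\omega_NJ\bw_N,\qquad \lag J\bw_N,\bw_N\rag=1 .
\end{equation}
By \eqref{parseval}, this normalization agrees with the discrete one in \cite{LLXZ}. We use \eqref{scheme} in the form
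\begin{equation}\label{identity}
(\cK-\omega_NJ)\bw_N=\cR\bw_N,\qquad \cR\bz:=Q\bz-\cI(Q\bz).
\end{equation}

\subsection{Consistency analysis}

By a \textsl{cutoff} we mean a function $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$.

\begin{lem}[\textbf{Interpolation error}]\label{lem:alias}
Let $\chi$ be a cutoff, $s\ge2$ an integer, and $\bz\in H^2_p$ with $\chi\bz\in H^s_p$. Then
\begin{equation}\label{alias}
\|\cR\bz\|\le C_{s,\chi}N^{d/2-s}\|\chi\bz\|_s+\|Q\|_\infty\big(\|1-\chi\|+\|\cI(1-\chi)\|\big)\sup_{\{\chi\ne1\}}|\bz| .
\end{equation}
Consequently $\eta_N:=\sup\{\|\cR\bz\|:\|\bz\|_2\le1\}$ tends to $0$ as $N\to\infty$.
\end{lem}

\begin{proof}
Split $Q\bz=F+G$ with $F=\chi Q\bz=\sum_k\widehat F_kW_k$. The operator $\cI$ fixes the plane waves in $X_N$ and preserves the norm of every other plane wave. By the Cauchy-Schwarz inequality,
\[
\|F-\cI F\|\le2|\Omega|^{1/2}\sum_{|k|\ge N/2}|\widehat F_k|\le C_sN^{d/2-s}\|F\|_s\le C_{s,\chi}N^{d/2-s}\|\chi\bz\|_s .
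\]
The remainder satisfies $|G|\le(1-\chi)\|Q\|_\infty\sup_{\{\chi\ne1\}}|\bz|$ pointwise. By \eqref{parseval}, $\|G\|+\|\cI G\|$ is at most the second term of \eqref{alias}.

Now take $s=2>d/2$. Since $\|\cI(1-\chi)\|^2$ is a Riemann sum for $\|1-\chi\|^2$, \eqref{alias} and \eqref{sobolev} give $\limsup_N\eta_N\le C\|1-\chi\|$ with $C$ independent of $\chi$. The right side can be made arbitrarily small.
\end{proof}

\subsection{Convergence analysis}

Fix a compact set $\Sigma\subset\mathbb R\setminus\{0\}$ of frequencies. We need the support assumption of \cite{LLXZ} only for these frequencies:
\begin{itemize}
\item[(S)] every eigenfunction of \eqref{BdG} with eigenvalue in $\Sigma$ has compact support in $\Omega$.
\end{itemize}

\begin{thm}[\textbf{Error estimates}]\label{thm:main}
Under the assumptions of Section \ref{sec:BdG}, suppose that {\rm(S)} holds or that $D=\mathbb T$. There is $N_0$ such that, for $N\ge N_0$, every discrete eigenpair $\{\omega_N;\bw_N\}$ with $\omega_N\in\Sigma$ has a corresponding normalized eigenpair $\{\omega;\bw\}$ of \eqref{BdG} with the following properties.
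\begin{itemize}
\item[\rm(a)] For every $r\ge0$ and every cutoff $\chi$,
\[
|\omega-\omega_N|+\|\bw-\bw_N\|_2\le C_{r,\chi}N^{-r}+C\sup_{\{\chi\ne1\}}|\bw| .
\]
\item[\rm(b)] Under {\rm(S)}, the left side is at most $C_rN^{-r}$ for every $r\ge0$. In particular, for every $m\ge1$ and $\sigma=\max\{1,d/2\}$,
\[
\|\bu-\bu_N\|+\|\bv-\bv_N\|\lesssim N^{-(m-\sigma)},\qquad |\omega-\omega_N|\lesssim N^{-2(m-\sigma)} .
\]
\end{itemize}
The constants may depend on $\Omega$, $Q$ and $\Sigma$, but not on $N$ or on the discrete eigenpair. Multiple eigenvalues are allowed.
\end{thm}

The theorem follows from Lemma \ref{lem:alias} and the next estimate.

\begin{thm}[\textbf{Reduction to interpolation}]\label{thm:reduction}
Under the hypotheses of Theorem \ref{thm:main}, there are $C$ and $N_0$ such that, for $N\ge N_0$, every discrete eigenpair with $\omega_N\in\Sigma$ has a corresponding normalized eigenpair of \eqref{BdG} with $\omega\in\Sigma$, $\|\bw\|\le C$ and
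\begin{equation}\label{reduction}
|\omega-\omega_N|+\|\bw-\bw_N\|_2\le C\,\|\cR\bw\| .
\end{equation}
\end{thm}

\begin{proof}
If the statement were false, we could choose a sequence of discrete eigenpairs whose $j$-th member violates it with $C=N_0=j$. It therefore suffices to take any sequence with $N\to\infty$ and $\omega_N\in\Sigma$, and to prove the conclusion along a subsequence with some fixed constant. Implied constants below may depend on the subsequence.

\smallskip
\noindent\textbf{Step 1: a limit.}
Let $\by_N=\bw_N/\|\bw_N\|$. By \eqref{parseval}, $\|\cI(Q\by_N)\|\le\|Q\|_\infty$, so \eqref{scheme} and \eqref{sobolev} give $\|\by_N\|_2\lesssim1$. By Rellich's theorem, along a subsequence $\omega_N\to\omega\in\Sigma$ and $\by_N\to\by$ weakly in $H^2_p$ and strongly in $L^2$. Put $\cT=\cK-\omega J$. Since $\|\cR\by_N\|\lesssim\eta_N\to0$, \eqref{identity} yields $\cT\by=0$, and $\|\by\|=1$. By Lemma \ref{lem:sign},
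\[
\|\bw_N\|^{-2}=\lag J\by_N,\by_N\rag\longrightarrow\lag J\by,\by\rag\ne0 .
\]
Hence $\bw_N$ converges in $L^2$ to some $\bw_*\in\ns(\cT)$ with $\lag J\bw_*,\bw_*\rag=1$.

\smallskip
\noindent\textbf{Step 2: the residual controls both errors.}
Write \eqref{identity} as
\begin{equation}\label{key}
\cT\bw_N=(\omega_N-\omega)J\bw_N+\cR\bw_N .
\end{equation}
Take the inner product with $\bw_*$. The left side gives zero because $\cT$ is self-adjoint, while $\lag J\bw_N,\bw_*\rag\to1$. Thus $|\omega-\omega_N|\lesssim\|\cR\bw_N\|$ for large $N$. Inserting this into \eqref{key} and using \eqref{gap}, we obtain
\[
\|\bw_N-\cP\bw_N\|_2\lesssim\|\cT\bw_N\|\lesssim\|\cR\bw_N\| .
\]
Since $\cP\bw_N\to\bw_*$ in $L^2$, the number $\kappa_N=\lag J\cP\bw_N,\cP\bw_N\rag$ tends to $1$. Moreover $|\kappa_N-1|\lesssim\|\bw_N-\cP\bw_N\|$, and $\|\cP\bw_N\|_2\lesssim1$ by \eqref{regularity}. So $\bw:=\kappa_N^{-1/2}\cP\bw_N$ is a normalized eigenfunction with $\|\bw\|\lesssim1$ and
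\[
|\omega-\omega_N|+\|\bw-\bw_N\|_2\lesssim\|\cR\bw_N\|\le\|\cR\bw\|+\eta_N\|\bw-\bw_N\|_2 .
\]
As $\eta_N\to0$, the last term is absorbed by the left side for large $N$, which proves \eqref{reduction}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Take the eigenpair of Theorem \ref{thm:reduction} and apply \eqref{alias} to $\bw$ with an integer $s\ge\max\{2,r+d/2\}$. We have $\|\chi\bw\|_s\le C_{s,\chi}$ by \eqref{regularity}, and $\|1-\chi\|+\|\cI(1-\chi)\|\le2|\Omega|^{1/2}$. This proves (a).

The operator $J\cK$ has compact resolvent, being a bounded perturbation of the self-adjoint operator $-\frac12J\nabla^2$, which has compact resolvent. Its eigenfunctions with eigenvalue in $\Sigma$ therefore span a finite-dimensional space. Under (S), a single cutoff equals $1$ on all their supports, and for this cutoff the last term in (a) vanishes. Taking $r=\max\{0,2(m-\sigma)\}$ gives the two rates in (b).
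\end{proof}

\begin{remark}[The range of frequencies]
Part (b) is \cite[Theorem 3.2]{LLXZ} with the dependence of the constants made explicit. That theorem concerns approximations of nonzero eigenvalues \cite[Remark 2.1 and Section 3.4]{LLXZ}. Any sequence of such approximations eventually lies in a compact set $\Sigma\not\ni0$, and its finitely many initial terms affect only the constant.

Lemma \ref{lem:sign} and the condition $0\notin\Sigma$ serve only to show that $\lag J\by,\by\rag\neq0$ in Step 1. For discrete eigenpairs with $\|\bw_N\|\le R$, this is automatic, since $\lag J\by,\by\rag\ge R^{-2}$. For such pairs, \eqref{reduction} and (a) hold for every compact $\Sigma\subset\mathbb R$ and either choice of $D$, without (S), with $N_0$ and the constants depending also on $R$.
\end{remark}

\begin{remark}[The support assumption]
Assumption (S) is an idealization, introduced in \cite{LLXZ} as compact support in a numerical sense. Read literally, it conflicts with unique continuation \cite{Aronszajn}, by which an eigenfunction cannot vanish on an open set. Our proof makes no use of that fact. Part (a) is the form of the estimate that applies to an actual trap: the error is spectrally small up to the size of the eigenfunction in a boundary layer. By \eqref{reduction} and \eqref{regularity}, it is also $O(\eta_N)$ and so tends to zero. If $D=\mathbb T$ and $Q$ is smooth on $\mathbb T$, the proofs of \eqref{regularity} and \eqref{alias} work with $\chi\equiv1$, and the rates in (b) hold without (S). As in \cite{LLXZ}, the error caused by truncating $\mathbb R^d$ to $\Omega$ is not estimated.
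\end{remark}

\section{Conclusion}\label{sec:conclusion}

We derived the error estimates of \cite{LLXZ} for nonzero BdG frequencies, under the smoothness and support assumptions made there, from the single identity \eqref{key}. Testing it against an exact eigenfunction bounds the frequency error, and the spectral gap of $\cK-\omega J$ then bounds the amplitude error, in $H^2$ as well as in $L^2$. The minimality of the ground state enters only through the inequality $\cH_-\ge0$. The estimates therefore hold in the antiferromagnetic case independently of the conjectured structure of the nullspace.

\begin{thebibliography}{99}

\bibitem{Aronszajn}
N.~Aronszajn, A unique continuation theorem for solutions of elliptic partial differential equations or inequalities of second order, J. Math. Pures Appl. 36 (1957) 235--249.

\bibitem{Atkinson}
K.~Atkinson, Convergence rates for approximate eigenvalues of compact integral operators, SIAM J. Numer. Anal. 12 (1975) 213--222.

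\bibitem{BabuskaOsborn}
I.~Babu\v{s}ka, J.~E. Osborn, Eigenvalue problems, in: Handbook of Numerical Analysis, Vol. II, North-Holland, Amsterdam, 1991.

\bibitem{BanerjeeOsborn}
U.~Banerjee, J.~E. Osborn, Estimation of the effect of numerical integration in finite element eigenvalue approximation, Numer. Math. 56 (1990) 735--762.

\bibitem{BaoCai}
W.~Bao, Y.~Cai, Mathematical models and numerical methods for spinor Bose-Einstein condensates, arXiv:1709.03840.

\bibitem{deBoorSwartz}
C.~de Boor, B.~Swartz, Collocation approximation to eigenvalues of an ordinary differential equation: the principle of the thing, Math. Comp. 35 (1980) 679--694.

\bibitem{CCM}
E.~Canc\`es, R.~Chakir, Y.~Maday, Numerical analysis of nonlinear eigenvalue problems, J. Sci. Comput. 45 (2010) 90--117; arXiv:0905.1645.

\bibitem{JohnsonZumbrun}
M.~A. Johnson, K.~Zumbrun, Convergence of Hill's method for nonselfadjoint operators, SIAM J. Numer. Anal. 50 (2012); arXiv:1009.3908.

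\bibitem{KKY}
T.~Kapitula, P.~Kevrekidis, D.~Yan, The Krein matrix: general theory and concrete applications in atomic Bose-Einstein condensates, arXiv:1212.2951.

\bibitem{LLXZ}
Y.~Li, Z.~Li, M.~Xie, Y.~Zhang, An efficient Fourier spectral algorithm for the Bogoliubov-de Gennes excitation eigenvalue problem, arXiv:2506.08308.

\bibitem{LWZ}
Y.~Li, Z.~Wang, Y.~Zhang, A bi-orthogonal structure-preserving eigensolver for large-scale linear response eigenvalue problem, arXiv:2506.08355.

\bibitem{Osborn}
J.~E. Osborn, Spectral approximation for compact operators, Math. Comp. 29 (1975) 712--725.

\bibitem{Trogdon}
T.~Trogdon, On the convergence of Fourier spectral methods involving non-compact operators, arXiv:2305.14319.

\bibitem{XieZhang}
M.~Xie, Y.~Zhang, Computing the Bogoliubov-de Gennes excitations of two-component Bose-Einstein condensates, arXiv:2506.12688.

\end{thebibliography}

\end{document}
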